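# Identification and root-n estimation of the Cox model with semimartingale covariates observed only at the event time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cox model when a temporal covariate is recorded only at the event time. Zhang, Zhao and Zheng (2018) treated covariates governed by an ordinary differential equation, with the baseline hazard known at time zero. They left identification and computation open for semimartingale covariates. We prove that the regression coefficient and the baseline hazard are identified without a model for the covariate path, provided that the tails of the initial law are not too light. We give tail conditions for absolutely continuous paths, for diffusions and for processes with bounded jumps, and show that the order of each is sharp. For parametric jump-diffusions we construct an estimator that needs neither simulation nor the solution of a differential equation. It is jointly root-n asymptotically normal for the dynamics, the regression coefficient and the cumulative baseline hazard. In the ordinary differential equation model, a one-step version attains the semiparametric efficiency bound.

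## 1 Introduction

The model of Cox (1972) and Andersen and Gill (1982) links an event time $T>0$ to a covariate process $Z$ in $\mathbb R^p$ through the intensity

$$\lambda(t\mid Z)=\lambda_0(t)\exp(b_0^\top Z_t).\tag{1.1}$$

Partial likelihood compares each failing subject with those still at risk. Hospital discharge files do not permit this comparison, because they report accumulated cost only at discharge. Accordingly, we fix a horizon $\tau>0$ and observe $n$ independent copies of

$$O=(T\wedge\tau,\ \Delta,\ \Delta Z_T),\qquad \Delta=1(T\le\tau).$$

The closest earlier work is Zhang, Zhao and Zheng (2018), henceforth ZZZ. Their likelihood is that of the *deterministic model*, in which $\dot Z_t=q(Z_t,t\mid a_0)$ and the law $p_0$ of $Z_0$ is unknown. Their Theorems 3.1 and 3.2 state identifiability, consistency, and asymptotic normality of the estimators of $b_0$ and $\Lambda_0=\int_0^\cdot\lambda_0$. They give no rate for $a_0$.

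ZZZ assume a nonsingular information matrix, that $\lambda_0(0)=1$, and that $Ee^{c^\top Z_0}\ne1$ for all $c\ne0$. Since (1.1) has no intercept, the second assumption is a real restriction. For a law with full support and all exponential moments, the third forces $EZ_0=0$. Their Section 5.3 asks for identification and a practicable estimator when $Z$ is a semimartingale.

Zheng, Zhao and Zhang (2018) allow a counting component and use a simulated likelihood, under assumptions of the same three kinds. Nickl and Seizilles (2025) recover a diffusivity nonparametrically from killing locations, with the killing rate known. The usual joint models need measurements before the event (Tsiatis and Davidian, 2004; Dupuy, Grama and Mesbah, 2006).

Throughout, $Z$ is adapted and càdlàg and does not jump at $T$. Baseline hazards are measurable and bounded away from $0$ and $\infty$ on $[0,\tau]$. We write $\mu(\phi)=\int\phi\,d\mu$ and set

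$$u_t(\phi)=E[\phi(Z_t);T>t],\qquad S(t)=u_t(1),\qquad \pi_t=u_t/S(t).$$

The compensator formula gives the observable measure

$$F_t(\phi):=E[\phi(Z_T);T\le t]=\int_0^t\lambda_0(s)\,u_s(e^{b_0^\top z}\phi)\,ds.\tag{1.2}$$

For estimation, but not for identification, we use a parametric family of generators

$$L_t^a\phi(z)=q(z,t\mid a)^\top\nabla\phi+\tfrac12\operatorname{tr}\{\Sigma(z,t\mid a)\nabla^2\phi\}+\int\{\phi(z+y)-\phi(z)-y^\top\nabla\phi\}\,\kappa(z,t,y\mid a)\,\nu(dy).$$

Here $\nu$ is known, has bounded support and integrates $|y|^2$. The model is the forward equation

$$u_t(\phi)-u_0(\phi)+F_t(\phi)=\int_0^tu_s(L_s^{a_0}\phi)\,ds,\qquad\phi\in C_c^2.\tag{1.3}$$

By Itô's formula, (1.3) holds for a jump-diffusion with generator $L^{a_0}$. The Markov property is not needed: the coefficients may be conditional means of the characteristics given $Z_t$ and $T>t$, in the manner of Gyöngy (1986).

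We prove three results, none of which uses a theorem of ZZZ.

1. Under a tail condition of sharp order, $b_0$, $\lambda_0$ and $p_0$ are identified in nonparametric classes of covariate processes, with $\lambda_0(0)$ unknown (Theorem 3.1).
2. Under (1.3), we estimate $(a_0,b_0,\Lambda_0)$ at the root-n rate, with a joint Gaussian limit and no smoothness of $\lambda_0$ or $p_0$. The rank condition for $b_0$ is deduced from the tail condition (Theorem 3.2).
3. In the deterministic model, we attain the semiparametric efficiency bound for $(a_0,b_0)$ (Theorem 3.3).

Several tools are borrowed. The exponential tilt between survivors and failures in (1.2) is well known; see Xu and O'Quigley (2000). Moment conditions built from a generator are due to Hansen and Scheinkman (1995), the half-sample correction to Quenouille (1949), and regularized weighting of infinitely many moments to Carrasco and Florens (2000). Lemma A.1 is an elementary relative of the decay estimates of Agmon (1982). Identification from tails is familiar in econometrics, where it often comes with zero information (Chamberlain, 1986).

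Section 2 constructs the estimators and Section 3 states their properties. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation procedure

Write $\theta=(a,b)\in\Theta=A\times B\subset\mathbb R^{d+p}$. Let $P$ be the law of $O$ and $\mathbb P_n$ the empirical measure.

### 2.1 Estimating function

For a trial value $b$, undo the tilt in (1.2) by setting

$$\pi_t^b(\phi)=\frac{E[e^{-b^\top Z_T}\phi(Z_T)\mid T=t]}{E[e^{-b^\top Z_T}\mid T=t]}=\frac{u_t(e^{(b_0-b)^\top z}\phi)}{u_t(e^{(b_0-b)^\top z})},\qquad u_t^b=S(t)\pi_t^b.\tag{2.1}$$

These measures are determined by $P$, and $u^{b_0}=u$. We choose $\theta$ so that $u^b$ comes as close as possible to solving the forward equation for $L^a$.

Fix $\phi_1,\phi_2,\ldots\in C_c^4(\mathbb R^p\times(0,\tau))$ with $\sum_k\|\phi_k\|_{C^4}^2<\infty$. We require every function in $C_c^\infty(\mathbb R^p\times(0,\tau))$ to be a $C^2$ limit of their linear combinations, with supports in one compact set. Suitably scaled tensor products of quintic B-splines on dyadic grids will do. Define the $\ell^2$-valued functions $\Phi=(\phi_k)_{k\ge1}$, $\psi^a=(\partial_t+L_t^a)\Phi$ and

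$$\Psi(\theta)=\int_0^\tau u_t^b(\psi^a)\,dt-E[\Delta\Phi(Z_T,T)].\tag{2.2}$$

By (1.3), $\Psi(\theta_0)=0$.

Divide $(0,\tau]$ into $\lceil n^{3/5}\rceil$ intervals $I_j$ of equal length $h$. With $1_j=1(T\in I_j)$, put

$$X_j(O;\theta)=\frac1h\Big(\int_{I_j}1(T>t)\,dt,\ \ 1_je^{-b^\top Z_T},\ \ 1_je^{-b^\top Z_T}\psi^a(Z_T,T)\Big).$$

Let $\Gamma(x_1,x_2,x_3)=x_1x_3/x_2$, with $0/0=0$. The sample analogue of (2.2) is

$$\tilde\Psi(\theta)=h\sum_j\Gamma(\mathbb P_nX_j)-\mathbb P_n[\Delta\Phi].$$

Take $n$ even, dropping one observation if necessary. Compute $\tilde\Psi^{(1)}$ and $\tilde\Psi^{(2)}$ from the two halves of the sample, using the same intervals. The estimators are

$$\hat\Psi=2\tilde\Psi-\tfrac12(\tilde\Psi^{(1)}+\tilde\Psi^{(2)}),\qquad\hat\theta\in\arg\min_\Theta\|\hat\Psi\|,\qquad\hat\Lambda(t)=\sum_{T_i\le t}\frac{e^{-\hat b^\top Z_{i,T_i}}}{\#\{k:T_k\ge T_i\}}.\tag{2.3}$$

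**Remark 2.1.** Because $h=o(n^{-1/2})$, binning causes negligible bias however rough $\lambda_0$ is. Such short intervals create a ratio bias of order $(nh)^{-1}$, which the half-sample correction removes. There is no smoothing in $z$.

### 2.2 Efficient weighting

Let $\hat G=\partial_\theta\hat\Psi(\hat\theta)$, and let $*$ denote the adjoint. With $X_j$ evaluated at $\hat\theta$, set

$$\hat\iota(O)=h\sum_j\Gamma'(\mathbb P_nX_j)X_j(O)-\Delta\Phi,\qquad\hat\Omega=\mathbb P_n[\hat\iota\otimes\hat\iota],\qquad\hat Q=(\hat\Omega+1/\log n)^{-1}.$$

The one-step estimator is

$$\hat\theta_E=\hat\theta-(\hat G^*\hat Q\hat G)^{-1}\hat G^*\hat Q\,\hat\Psi(\hat\theta).\tag{2.4}$$

These quantities may be set arbitrarily when a denominator vanishes or a matrix is singular.

## 3 Large sample properties

### 3.1 Identification, asymptotic normality and efficiency

Fix $\gamma\ge0$ and put $w(z)=(1+|z|)^\gamma$. Define

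$$[\phi]_1=|\phi|+|\nabla\phi|,\qquad[\phi]_2=[\phi]_1+|\nabla^2\phi|,\qquad[\phi]_3(z)=\sup_{|y|\le K}[\phi]_2(z+y).$$

For $m=1,2,3$, let $\mathcal S_m$ consist of all models (1.1) such that, for some $K<\infty$,

$$\limsup_{t\downarrow0}t^{-1}|u_t(\phi)-u_0(\phi)+F_t(\phi)|\le K\,u_0(w[\phi]_m),\qquad\phi\in C_c^\infty.\tag{3.1}$$

The constant $K$ is unknown and may depend on the model.

The expression inside the absolute value is $E\phi(Z_{t\wedge T})-E\phi(Z_0)$. By Itô's formula, $\mathcal S_3$ therefore contains every Itô semimartingale with bounded jumps whose drift, diffusion matrix and second jump moment are $O(w(Z_t))$. The continuous ones lie in $\mathcal S_2$, and the absolutely continuous ones in $\mathcal S_1$. For $\gamma\ge1$, linear paths with jointly Gaussian intercept and slope also lie in $\mathcal S_1$.

Let $\mathbb B(z,r)$ be the closed ball, and put

$$R(z)=e^{b^\top z}/w(z),\qquad D_r(z)=-\log p_0(\mathbb B(z,r)).$$

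**Tail condition $H_m(b)$.** For every affine hyperplane there are $r>0$ and points $z_k$, at distance at least $3r$ from it, such that $R(z_k)\to\infty$, $D_r(z_k)<\infty$, and

$$\begin{aligned}m=1:&\quad D_r(z_k)=o\big(R(z_k)\big);\\ m=2:&\quad D_r(z_k)=o\big(R(z_k)^{1/2}\big);\\ m=3:&\quad D_r(z_k)-D_s(z_k)=o\big(\log R(z_k)\big)\quad\text{for every }s>r.\end{aligned}\tag{3.2}$$

When $p=1$ and $\gamma=0$, $H_1(b)$ says exactly that the initial relative risk $e^{bZ_0}$ has no finite exponential moment of positive order. $H_2(b)$ says the same of its square root. Both hold for every nondegenerate Gaussian law when $b\ne0$.

For estimation, take $m=1$ if $\Sigma\equiv0$ and $\kappa\equiv0$, $m=2$ if only $\kappa\equiv0$, and $m=3$ otherwise. We use the following conditions.

**C1.** $A$ and $B$ are compact and convex, $\theta_0$ is interior, and (1.3) holds.

**C2.** The functions $q,\Sigma,\kappa$ are $C^2$ in $(z,t,a)$. They and their first derivatives in $a$ are $O(w(z))$. All their derivatives of order at most two grow at most polynomially in $z$. These bounds are uniform in $(t,a,y)$.

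**C3.** $S(\tau)>0$, and $\sup_{t\le\tau}u_t(e^{c|z|})<\infty$ for some $c>5\bar b$, where $\bar b=\max_B|b|$.

**C4.** $H_m(b_0)$ holds. In particular $b_0\ne0$.

**C5.** Call a family of operators $\mathcal D_t$ *null* if $u_t(\mathcal D_t\phi)=0$ for all $t\le\tau$ and $\phi\in C_c^\infty$. Then (a) $L^a-L^{a_0}$ is null only for $a=a_0$, and (b) $\alpha^\top\partial_aL^{a_0}$ is null only for $\alpha=0$.

**C6** (for efficiency only). The model is deterministic, $|q|\le C(1+|z|)$, and $Z_0$ has all exponential moments. The function $\lambda_0$ is Hölder continuous or of bounded variation. With $\lambda_0$ and $p_0$ fixed, the law $P_\theta$ of $O$ is differentiable in quadratic mean at $\theta_0$, with score $\dot l$.

C5 asks only that $a_0$ would be determined, globally and to first order, if all the survivor laws were known.

**Theorem 3.1.** *Let $m\in\{1,2,3\}$.*

*(1) Suppose that a model in $\mathcal S_m$ satisfies $H_m(b_0)$. Then every model in $\mathcal S_m$ with the same law of $O$ has the same regression coefficient, the same $u_t$ for $0\le t<\tau$, and the same baseline hazard almost everywhere on $\{S>0\}$. This also holds for $b_0=0$ if $H_m(b)$ holds for all $b\ne0$.*

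*(2) For each $m$, part (1) is false if $o$ is replaced by $O$ in (3.2). It then fails even for $p=1$, $\gamma=0$, Lévy covariates and a known baseline hazard.*

Let $G=\partial_\theta\Psi(\theta_0)$, $\psi=\psi^{a_0}$ and $\bar\psi(t)=\pi_t(\psi(\cdot,t))$. Define

$$\iota(O)=\Delta\,\frac{\psi(Z_T,T)-\bar\psi(T)}{\lambda_0(T)e^{b_0^\top Z_T}}+\int_0^{T\wedge\tau}\bar\psi(t)\,dt-\Delta\Phi(Z_T,T),\qquad\Omega=E[\iota\otimes\iota].\tag{3.3}$$

By (1.2), $E\iota=\Psi(\theta_0)=0$.

**Theorem 3.2.** *Under C1–C5, $\theta_0$ is the only zero of $\Psi$, $G$ is injective, and $\hat\theta$ is consistent. Uniformly in $t\le\tau$,*

$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathbb P_n\xi+o_p(1),\qquad\sqrt n\{\hat\Lambda(t)-\Lambda_0(t)\}=\sqrt n\,\mathbb P_n\zeta_t+o_p(1),$$

*where $\xi=(\xi_a,\xi_b)=-(G^*G)^{-1}G^*\iota$ and*

$$\zeta_t=\frac{1(T\le t)e^{-b_0^\top Z_T}}{S(T)}-\int_0^{t\wedge T}\frac{\lambda_0(s)}{S(s)}\,ds-\xi_b^\top\int_0^t\lambda_0(s)\pi_s(z)\,ds.$$

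*The pair converges weakly to a centred Gaussian element of $\mathbb R^{d+p}\times\ell^\infty[0,\tau]$. The covariance of $\xi$ is consistently estimated by $(\hat G^*\hat G)^{-1}\hat G^*\hat\Omega\hat G(\hat G^*\hat G)^{-1}$.*

Under C6, let $\mathcal T$ be the nuisance tangent space for $(\lambda_0,p_0)$. The efficient score $\tilde l$ is the projection of $\dot l$ on $\mathcal T^\perp$, and the efficient information is $\tilde I=E[\tilde l\tilde l^\top]$.

**Theorem 3.3.** *Under C1–C6, $\tilde I$ is nonsingular and*

$$\sqrt n(\hat\theta_E-\theta_0)=\tilde I^{-1}\sqrt n\,\mathbb P_n\tilde l+o_p(1)\ \to_d\ N(0,\tilde I^{-1}).$$

*Thus $\hat\theta_E$ is semiparametrically efficient.*

The matrix used by ZZZ is the information for $b$ with the other parameters held fixed. The bound $\tilde I^{-1}$ accounts for their being unknown.

### 3.2 Extension

Initial laws with lighter tails can be handled when the parametric model supplies identification. Consider the condition

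**(N)** $\theta_0$ is the only zero of $\Psi$, and $G$ is injective.

The next result shows that (N) is minimal in the deterministic model. It also covers the identifying assumptions of ZZZ.

**Proposition 3.4.**

*(1) Theorems 3.2 and 3.3 hold with (N) in place of C4 and C5. Under C1–C3 and C6, (N) holds if and only if $\theta_0$ is identifiable in the deterministic model and $\tilde I$ is nonsingular.*

*(2) Suppose that all baseline hazards considered satisfy $\lambda(0+)=1$, and that $p_0(e^{c^\top z})\ne1$ for $c\ne0$. Then Theorem 3.1(1) needs no tail condition. If $G$ is injective, the expansions in Theorems 3.2 and 3.3 also hold without C4, when $\hat\theta$ is taken to be the stationary point of $\|\hat\Psi\|^2$ nearest to a minimizer of*

$$\|\hat\Psi(\theta)\|+\big|h^{-1}\mathbb P_n[e^{-b^\top Z_T}1(T\le h)]-1\big|.$$

*(3) Let $m=1$ and let $p_0$ have full support. Suppose that $\partial_zq(z,0\mid a)\to M_a$ as $|z|\to\infty$, and that $M_a-M_{a_0}$ has an eigenvalue with nonzero real part whenever $a\ne a_0$. Then C5(a) holds.*

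## 4 Examples

**Example 4.1 (initial laws).** Let $b\ne0$. Given a hyperplane, choose $v$ not parallel to it with $b^\top v>0$, and take $z_k=kv$. This verifies $H_1(b)$ and $H_2(b)$ for every density bounded below by $\exp(-e^{o(|z|)})$. It verifies $H_3(b)$ for every positive $C^1$ density with $|\nabla\log p_0|=o(|z|)$, such as $p_0\propto\exp(-|z|^{3/2})$.

For $m=1,2$, categorical covariates may be added if their finite support lies in no hyperplane. It suffices that the continuous block has such a density in each category and a nonzero coefficient vector. For a hyperplane involving only the categorical block, choose a category off it and take $r$ small.

**Example 4.2 (Lévy covariates).** Suppose the coefficients do not depend on $(z,t)$. Applying a null operator to $e^{iv^\top z}$, by cutoff, shows that its symbol times the characteristic function of $p_0$ vanishes. The symbol is entire, so it is zero. Thus C5 holds whenever the map from $a$ to the characteristic exponent is injective with injective derivative.

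In particular, Theorem 3.2 covers Brownian motion with unknown drift and covariance, a nondegenerate Gaussian $p_0$, and any $b_0\ne0$. Theorem 3.3 covers constant drift with such a $p_0$, which is the simulation design of ZZZ. There, differentiability in quadratic mean follows from smoothness of the density and continuity of the information (van der Vaart, 1998, Lemma 7.6).

**Example 4.3 (critical tails).** Let $p=1$, $b_0=1$, $\lambda_0\equiv1$ and $Z_t=Z_0+Y_t$, with $Y$ independent of $Z_0$. Below, $K_0$ is the modified Bessel function.

| $m$ | $Y_t$ | density $p_0(z)$ | $-\log p_0(z)$ as $z\to\infty$ |
|---|---|---|---|
| 1 | $t$ | $\exp(z-e^z)$ | $\sim e^z$ |
| 2 | Brownian motion with drift 2 and variance 2 | $2e^zK_0(2e^{z/2})$ | $\sim2e^{z/2}$ |
| 3 | Poisson process with rate 1 | $N(-\tfrac12,1)$ | $\sim z^2/2$ |

Appendix A.1 shows that in each case $T$ is unit exponential and independent of $Z_T$. The same observations therefore arise from a constant covariate with $b=0$. These initial laws are quasi-stationary. Laws of this kind are familiar from exponential functionals of Lévy processes (Bertoin and Yor, 2005).

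**Example 4.4 (no covariate effect).** The restriction $b_0\ne0$ cannot be removed from Theorem 3.2. Take $p=1$, the deterministic model $q=a$, $a_0=b_0=0$, $\lambda_0\equiv1$ and $p_0=N(0,1)$. Integration by parts in $z$ and $t$ gives

$$G(\alpha,\beta)=\int_0^\tau e^{-t}p_0(\alpha\,\partial_z\Phi-\beta z\,\partial_t\Phi)\,dt=(\alpha-\beta)\int_0^\tau e^{-t}p_0(z\Phi)\,dt.$$

So $G(1,1)=0$, although the model is identified by Theorem 3.1.

## 5 Remarks and conclusion

Theorems 3.1 and 3.2 answer the identification and computation questions of ZZZ for diffusions and for processes with bounded jumps. The mechanism is that two different coefficients can explain the same data only if the motion of the covariate offsets an exponentially large difference in hazards. This forces the initial law to decay very quickly.

The results have limits. Unbounded jumps and random censoring are not treated, and estimation uses a finite horizon and an exponential moment. The tail conditions have sharp order, but they are not claimed to be necessary for each individual law. Efficiency is proved only for $(a_0,b_0)$ in the deterministic model.

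## Appendix

The constant $C$ may change from line to line. In inequalities involving a test function $\phi$, it does not depend on $\phi$.

### A.1 Proof for Theorem 3.1

**Lemma A.1.** *Let $\Pi$ be a hyperplane. Suppose that for every $r>0$ there is $C$ such that*

$$p_0(e^{b^\top z}\phi)\le C\,p_0(w[\phi]_m)\tag{A.1}$$

*whenever $0\le\phi\in C_c^\infty$ is supported in a ball at distance at least $r$ from $\Pi$. Then $H_m(b)$ fails.*

*Proof.* Suppose $r$ and $z_k$ are as in $H_m(b)$ for $\Pi$, and put $R_k=R(z_k)$. Let $0\le\chi\le1$ be a translate of a fixed smooth function, equal to 1 on $\mathbb B(z_k,r)$ and supported in $\mathbb B(z_k,2r)$. On a ball of fixed radius, $e^{b^\top z}$ and $w$ are uniformly comparable to their values at the centre.

If $m=3$, taking $\phi=\chi$ gives $D_r(z_k)-D_{2r+K}(z_k)\ge\log R_k-C$. This contradicts (3.2).

If $m\le2$ and $j\ge m$, then $[\chi^j]_m\le Cj^m\chi^{j-m}1_{\mathbb B(z_k,2r)}$. Hence

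$$p_0(\chi^j)\le C_1j^mR_k^{-1}p_0(\chi^{j-m}),$$

with $C_1$ independent of $j$ and $k$. Iterate downward from $j=mN$, where $N=\lfloor m^{-1}\{R_k/(eC_1)\}^{1/m}\rfloor$. Each factor is at most $1/e$, so $D_r(z_k)\ge N$. This again contradicts (3.2). ∎

**Lemma A.2.** *Let $u$ and $F$ satisfy (1.2) and (3.1). Let $\tilde u_t$ be subprobability measures, with $\tilde u_0(1)=1$, satisfying (3.1) with the same $F$. Suppose that*

$$\tilde u_t=\rho(t)e^{(b_0-b)^\top z}u_t\quad\text{for almost every }t,\tag{A.2}$$

*for some scalars $\rho(t)$. If $b\ne b_0$, then both $H_m(b_0)$ and $H_m(b)$ fail for $p_0$.*

*Proof.* Use the larger of the two constants $K$, and let $t\downarrow0$ through times at which (A.2) holds. For $\phi\in C_c^\infty$, (1.2) and (3.1) give $u_t(\phi)=p_0(\phi)+O(t)$ and $\tilde u_t(\phi)=\tilde u_0(\phi)+O(t)$.

Apply (A.2) to one $\phi\ge0$ with $p_0(\phi)>0$. This gives $\rho(t)=\rho_0+O(t)$. It follows that $\tilde u_0=\eta p_0$, where $\eta(z)=\rho_0e^{(b_0-b)^\top z}$ and $\rho_0>0$. For every test function,

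$$\{\tilde u_t(\phi)-\tilde u_0(\phi)\}-\{u_t(\eta\phi)-p_0(\eta\phi)\}=\{\rho(t)/\rho_0-1\}\,u_t(\eta\phi).$$

Apply (3.1) to $(\tilde u,\phi)$ and to $(u,\eta\phi)$. Since $[\eta^{\pm1}\phi]_m\le C\eta^{\pm1}[\phi]_m$, we obtain

$$\limsup t^{-1}\big|F_t((\eta-1)\phi)\big|\le C\,p_0(w\eta[\phi]_m).$$

Let $\Pi=\{\eta=1\}$, and let $\phi\ge0$ be supported on one side of $\Pi$. Replace $\phi$ by $\phi/\eta$. By (1.2) and $\inf\lambda_0>0$,

$$p_0\big(e^{b_0^\top z}|1-\eta^{-1}|\,\phi\big)\le C\,p_0(w[\phi]_m).$$

At distance at least $r$ from $\Pi$,

$$e^{b_0^\top z}|1-\eta^{-1}|\ge(1-e^{-r|b_0-b|})\max\{e^{b_0^\top z},\ \rho_0^{-1}e^{b^\top z}\}.$$

Thus (A.1) holds for both coefficients, and Lemma A.1 applies. ∎

*Proof of part (1).* Let a second model have coefficient $b$, baseline hazard $\tilde\lambda$ and survivor measures $\tilde u_t$. Equality of the observed laws gives (A.2) with $\rho=\lambda_0/\tilde\lambda$. Lemma A.2 yields $b=b_0$. Both $u_t$ and $\tilde u_t$ have mass $S(t)$, so $\rho=1$ almost everywhere on $\{S>0\}$. Right continuity then gives $u_t=\tilde u_t$ for all $t<\tau$.

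*Proof of part (2).* In Example 4.3, the generator of $-Y$ sends $p_0$ to $-p_0'$, $p_0''-2p_0'$ and $p_0(\cdot-1)-p_0$, respectively. In each case the result is $(e^z-1)p_0$. For $m=2$ this follows from Bessel's equation, by which $f(z)=K_0(2e^{z/2})$ satisfies $f''=e^zf$. Therefore

$$e^tp_0(z-Y_t)\exp\Big(-\int_0^te^{z-Y_s}ds\Big)$$

is a local martingale. It is bounded on bounded time intervals, so it is a martingale. By time reversal of $Y$ on $[0,t]$, the density of $u_t$ is

$$E\Big[p_0(z-Y_t)\exp\Big(-\int_0^te^{z-Y_s}ds\Big)\Big]=e^{-t}p_0(z).$$

By (1.2), $(T,Z_T)$ has density $e^{-t}e^zp_0(z)$. A constant covariate with density $e^zp_0(z)$, coefficient $0$ and baseline hazard $1$ gives the same law. The three densities satisfy (3.2) with $O$ in place of $o$, for $z_k=k$. ∎

### A.2 Proof for Theorem 3.2

By C2, C3 and a cutoff argument, (1.3) extends to $C^2$ functions of $(z,t)$, with $\partial_t+L_t^{a_0}$ in place of $L_t^{a_0}$. It suffices that the function and its first two derivatives are bounded by $e^{2\bar b|z|}$ times a polynomial. Also,

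$$u_t(e^{-2\bar b|z|})\ge S(\tau)^2/u_t(e^{2\bar b|z|})\ge1/C.\tag{A.3}$$

It follows that $S(t)$, $\pi_t(z)$, $\pi_t^b(\phi)$ for $\phi\in C_c^2$, and $\pi_t^b(\psi^a)$ are Lipschitz in $t$, uniformly in $\theta$. For the last of these, the Lipschitz constant of coordinate $k$ is at most $C\|\phi_k\|_{C^4}$. By dominated convergence, $\Psi$ is $C^2$ in $\theta$.

**Lemma A.3.** *C1–C5 imply (N).*

*Proof.* Suppose $\Psi(\theta)=0$. By density, (2.2) vanishes with any smooth compactly supported function in place of $\Phi$. Taking products of a function of $t$ and a function of $z$, and using continuity in $t$, gives

$$u_t^b(\phi)-u_0^b(\phi)+F_t(\phi)=\int_0^tu_s^b(L_s^a\phi)\,ds.\tag{A.4}$$

Since $|L^a\phi|\le Cw[\phi]_m$, both $u$ and $u^b$ satisfy (3.1). They satisfy (A.2) by (2.1). Lemma A.2 gives $b=b_0$, and C5(a) then gives $a=a_0$.

Now suppose $G(\alpha,\beta)=0$. Put $L=L^{a_0}$, $\mathcal D=\alpha^\top\partial_aL^{a_0}$ and $f_t(z)=\beta^\top z-\pi_t(\beta^\top z)$. Differentiating (2.2) gives

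$$G(\alpha,\beta)=\int_0^\tau u_t(\mathcal D\Phi-f_t\psi)\,dt.$$

The same density argument shows that, for $\phi\in C_c^\infty$ and almost every $t$,

$$\frac d{dt}u_t(f_t\phi)=u_t(f_tL\phi-\mathcal D\phi).$$

We can also compute this derivative from (1.3). Equating the two expressions yields

$$\lambda_0(t)u_t(e^{b_0^\top z}f_t\phi)=u_t\big(L(f_t\phi)-f_tL\phi+\phi\,\partial_tf_t+\mathcal D\phi\big).\tag{A.5}$$

Here $\partial_tf_t$ is bounded, and

$$L(f_t\phi)-f_tL\phi=\beta^\top q\,\phi+\beta^\top\Sigma\nabla\phi+\int\beta^\top y\,\{\phi(z+y)-\phi(z)\}\,\kappa\,\nu(dy).$$

The right side of (A.5) is therefore at most $Cu_t(w[\phi]_m)$ in absolute value. Letting $t\downarrow0$ gives

$$|p_0(e^{b_0^\top z}f_0\phi)|\le Cp_0(w[\phi]_m).$$

If $\beta\ne0$, this implies (A.1) for $\Pi=\{f_0=0\}$, contrary to C4. Hence $\beta=0$. Then (A.5) shows that $\mathcal D$ is null, and C5(b) gives $\alpha=0$. ∎

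Let $W=\Delta e^{\bar b|Z_T|}(1+|Z_T|)^N$, with $N$ a sufficiently large constant. By C2 and C3,

$$\|\partial_\theta^kX_j\|\le1+Ch^{-1}W1_j\quad(k=0,1,2),\qquad E[W^41_j]\le Ch.\tag{A.6}$$

**Lemma A.4.** *Under C1–C3, $\sup_\Theta\|\partial_\theta^k\hat\Psi\|=O_p(1)$ for $k\le2$. Along any deterministic sequence of values of $\theta$,*

$$\hat\Psi(\theta)-\Psi(\theta)=(\mathbb P_n-P)\iota_{n,\theta}+O_p(n^{-3/5}),\tag{A.7}$$

*where $\iota_{n,\theta}=h\sum_j\Gamma'(PX_j)X_j-\Delta\Phi$ has norm at most $C(1+W)$. Moreover, $e_n:=\|\iota_{n,\theta_0}-\iota\|_{L^2(P)}\to0$. The convergence is at a polynomial rate if $\lambda_0$ is Hölder continuous or of bounded variation.*

*Proof.* For centred i.i.d. variables $Y_i$ in a Hilbert space, expanding the fourth power gives

$$E\|\bar Y\|^4\le3n^{-2}(E\|Y_1\|^2)^2+n^{-3}E\|Y_1\|^4.$$

By (A.6), $\delta_j=(\mathbb P_n-P)X_j$ therefore satisfies

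$$E\|\delta_j\|^4\le C(nh)^{-2},\qquad E\max_j\|\delta_j\|^4\le Cn^{-1/5}.\tag{A.8}$$

These bounds also hold in each half sample, and with $X_j$ replaced by $h^{-1}W1_j$ or $h^{-1}e^{-\bar b|Z_T|}1_j$.

Combine this with (A.3). With probability tending to one, all empirical and population means of $X_j$, for all $j$ and $\theta$, lie in a fixed bounded convex set on which $x_2\ge1/C$. Their first two derivatives in $\theta$ are bounded on the same event. On that set $\Gamma$ has bounded derivatives up to order three. This proves the first assertion and the bound on $\iota_{n,\theta}$.

*Binning error.* The ratio of the third component of $PX_j$ to the second is a weighted average of $\pi_t^b(\psi^a)$ over $I_j$. This function is Lipschitz, so

$$h\sum_j\Gamma(PX_j)-P[\Delta\Phi]=\Psi(\theta)+O(h).$$

*Stochastic error.* Expand $\Gamma$ to second order about $PX_j$, in the full sample and in both halves. By (A.8), the cubic remainders contribute $O_p((nh)^{-3/2})=O_p(n^{-3/5})$. Since $\delta_j=(\delta_j^{(1)}+\delta_j^{(2)})/2$, the linear terms give $(\mathbb P_n-P)\iota_{n,\theta}$. The quadratic terms reduce to

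$$\frac h2\sum_j\Gamma''(PX_j)\big(\delta_j^{(1)},\delta_j^{(2)}\big).\tag{A.9}$$

This is an average, over pairs with one observation from each half, of the doubly centred version of the kernel

$$\frac h2\sum_j\Gamma''(PX_j)\big(X_j(O),X_j(O')\big).$$

By (A.6), the norm of this kernel is at most $C(1+W+W'+h^{-1}WW'\sum_j1_j1_j')$, which has second moment $O(h^{-1})$. Double centring does not increase the second moment, and it makes the terms for distinct pairs orthogonal. Thus (A.9) is $O_p(n^{-1}h^{-1/2})=O_p(n^{-7/10})$. This proves (A.7).

*Limit of the linear term.* The function $\iota_{n,\theta_0}$ is (3.3) with $\bar\psi$ and $\lambda_0$ replaced by averages over each $I_j$, with weights $\lambda_0S$ and $S$ respectively. Call the second average $\lambda_h$. Then

$$e_n\le C(h+\|\lambda_h-\lambda_0\|_{L^2[0,\tau]}).$$

Averaging is a contraction of $L^2(S\,dt)$, and it converges to the identity on continuous functions. Hence $e_n\to0$. Hölder continuity or bounded variation bounds the last norm by a constant times a positive power of $h$. ∎

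*Proof of the theorem.* Applying (A.7) on a finite net and using the derivative bound gives $\sup_\Theta\|\hat\Psi-\Psi\|\to_p0$. By (N) and compactness, $\hat\theta$ is consistent.

Difference quotients with step $n^{-1/4}$, together with (A.7) and the bound on second derivatives, give $\partial_\theta\hat\Psi(\theta_0)=G+O_p(n^{-1/4})$. Consequently $\hat G\to_pG$, and

$$\hat\Psi(\hat\theta)=\mathbb P_n\iota+\{G+o_p(1)\}(\hat\theta-\theta_0)+o_p(n^{-1/2}).$$

With probability tending to one, $\hat\theta$ is interior and $\hat G^*\hat\Psi(\hat\theta)=0$. As $G^*G$ is invertible, the expansion of $\hat\theta$ follows.

Write $\hat\Lambda(t;b)$ for the sum in (2.3) at a general $b$. Then $\hat\Lambda(t;b_0)=\int_0^td\hat H/\hat S$, where

$$\hat H(t)=\mathbb P_n[e^{-b_0^\top Z_T}1(T\le t)],\qquad\hat S(t)=\mathbb P_n1(T\ge t).$$

Their means are $H(t)=\int_0^t\lambda_0S$ and $S(t)$. Both are indexed by VC-subgraph classes with square-integrable envelopes, and $S\ge S(\tau)>0$. The map $(H,S)\mapsto\int_0^\cdot dH/S$ is Hadamard differentiable when $H$ ranges over functions of uniformly bounded variation (van der Vaart, 1998, Lemma 20.10). The delta method gives the first two terms of $\zeta_t$.

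The same argument, with weight $Z_Te^{-b_0^\top Z_T}$, shows that $\partial_b\hat\Lambda(t;b_0)\to_p-\int_0^t\lambda_0(s)\pi_s(z)\,ds$ uniformly in $t$. The second derivative in $b$ is uniformly $O_p(1)$. Taylor's formula gives the third term of $\zeta_t$. Joint weak convergence follows because the functions $\xi$ and $\zeta_t$, $t\le\tau$, form a Donsker class.

Finally, (A.6), (A.8) and root-n consistency give $\|\hat\iota(O_i)-\iota_{n,\theta_0}(O_i)\|\le(1+W_i)O_p(n^{-1/20})$, uniformly in $i$. Therefore, in operator norm,

$$\|\hat\Omega-\Omega\|=O_p(n^{-1/20}+e_n),\qquad\|\hat G-G\|=O_p(n^{-1/4}).\tag{A.10}$$

This proves consistency of the covariance estimator. ∎

### A.3 Proof for Theorem 3.3

Let $g_t$ be the flow of $q(\cdot\mid a_0)$. It is a diffeomorphism of $\mathbb R^p$, and $|g_t(x)|\le C(1+|x|)$. Put

$$V(x,t)=\lambda_0(t)e^{b_0^\top g_t(x)},\qquad S_x(t)=\exp\Big(-\int_0^tV(x,r)\,dr\Big).$$

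Both $V$ and $1/V$ are at most $Ce^{C|x|}$. On $\{\Delta=1\}$ we use the coordinates $(x,t)=(Z_0,T)$, in which $P$ equals $VS_x\,dt\,p_0(dx)$. The event $\{\Delta=0\}$ is a single atom of positive mass. So an element of the mean-zero space $L_0^2(P)$ is determined, and its norm is controlled, by its restriction to $\{\Delta=1\}$.

Consider the submodels $(1+\epsilon k)p_0$ and $\lambda_0e^{\epsilon v}$, with $k$ bounded and continuous, $p_0(k)=0$, and $v$ smooth. On $\{\Delta=1\}$ their scores are

$$s(x,t)=k(x)+v(t)-\int_0^tv(r)V(x,r)\,dr.\tag{A.11}$$

The space $\mathcal T$ is the closure of these scores. Let $\mathcal M$ be the closed span of the coordinates of $\iota$.

**(1) We show that $\mathcal M^\perp=\mathcal T$ in $L_0^2(P)$.** For $s\in L_0^2(P)$, define

$$v_s(t)=\frac1{S(t)}\Big\{\int s(x,t)S_x(t)\,p_0(dx)-E[s;T>t]\Big\}.$$

By the Cauchy–Schwarz inequality and the bound on $1/V$, $v_s\in L^2[0,\tau]$. Put $\Phi^\circ(x,t)=\Phi(g_t(x),t)$, so that $\psi$ becomes $\partial_t\Phi^\circ$. From (3.3),

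$$E[s\iota]=\iint\{(s-v_s)\,\partial_t\Phi^\circ-Vs\,\Phi^\circ\}\,S_x\,dt\,p_0(dx).$$

By density of the test functions, this vanishes if and only if, for $p_0$-almost every $x$,

$$\partial_t\{(s-v_s)S_x\}=-VsS_x$$

in distributions on $(0,\tau)$. This equation is equivalent to $\partial_t(s-v_s)=-Vv_s$. So $s\perp\mathcal M$ exactly when (A.11) holds with $v=v_s$ and some measurable $k$.

For a nuisance score, differentiating $S(t)$ along the submodel gives

$$E[s;T>t]=\int\Big(k-\int_0^tvV\Big)S_x(t)\,p_0(dx).\tag{A.12}$$

Hence $v_s=v$, and $\mathcal T\subset\mathcal M^\perp$.

Conversely, let $s\perp\mathcal M$, and write it as (A.11) with $v=v_s$. The martingale isometry gives

$$E\Big(\Delta v(T)-\int_0^{T\wedge\tau}vV\Big)^2=E[\Delta v(T)^2]\le C\|v\|_{L^2}^2.$$

It follows that $\Delta k(Z_0)\in L^2(P)$. Since $1-S_x(\tau)\ge C^{-1}e^{-C|x|}$, the Cauchy–Schwarz inequality gives

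$$p_0(|k|)\le C\|\Delta k(Z_0)\|_{L^2(P)}.\tag{A.13}$$

By the definition of $v_s$, (A.12) holds for almost every $t$. Letting $t\downarrow0$ gives $p_0(k)=0$.

Approximate $v$ in $L^2$ by smooth functions. Approximate $k$, in the norm on the right of (A.13), by bounded continuous functions. Their means tend to zero by (A.13), so they can be recentred. The resulting scores converge to $s$, and so $s\in\mathcal T$.

**(2) We show that $G=-E[\iota\dot l^\top]$.** Let $\iota^\theta$ be (3.3) with $(\psi,b_0)$ replaced by $(\psi^a,b)$ and with $\bar\psi$ unchanged. The forward equation under $P_\theta$ gives $P_\theta\iota^\theta=0$. Direct differentiation gives $\partial_\theta P\iota^\theta=G$ at $\theta_0$.

By C6, the second moments of $\iota^\theta$ under $P_\theta$ and $P$ are bounded. Each coordinate of $\iota^\theta(\sqrt{dP_\theta}+\sqrt{dP})$ is thus bounded in $L^2$ and converges in measure as $\theta\to\theta_0$. It therefore converges weakly to the corresponding coordinate of $2\iota\sqrt{dP}$. Pairing it with $\sqrt{dP_\theta}-\sqrt{dP}$ gives, coordinatewise,

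$$(P_\theta-P)\iota^\theta=E[\iota\dot l^\top](\theta-\theta_0)+o(|\theta-\theta_0|).$$

The identity follows.

**(3) We identify the limit of the weighted moments.** Define $U:\ell^2\to L_0^2(P)$ by $Uc=\langle c,\iota\rangle$. Then $\Omega=U^*U$, and the closure of the range of $U$ is $\mathcal M$. By steps (1) and (2), $\tilde l$ is the projection of $\dot l$ on $\mathcal M$, and $G=-U^*\tilde l$. Since $U^*$ is injective on $\mathcal M$,

$$G\text{ is injective}\iff\tilde I\text{ is nonsingular}.\tag{A.14}$$

Let $Q_n=(\Omega+1/\log n)^{-1}$. By the spectral theorem, $UQ_nU^*$ converges strongly to the projection on $\mathcal M$. Consequently

$$-G^*Q_n\iota\to\tilde l\ \text{ in }L_0^2(P),\qquad G^*Q_nG\to\tilde I.\tag{A.15}$$

**(4) We expand the estimator.** Under C6, $e_n$ decays polynomially. By (A.7), (A.10) and the resolvent identity, there is $\delta>0$ such that

$$\|\hat Q-Q_n\|+\|\hat G-G\|=O_p(n^{-\delta}),\qquad\hat\Psi(\hat\theta)=\mathbb P_n\iota+\hat G(\hat\theta-\theta_0)+O_p(n^{-1/2-\delta}).$$

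As $\|Q_n\|\le\log n$, substitution in (2.4) gives

$$\sqrt n(\hat\theta_E-\theta_0)=-(G^*Q_nG)^{-1}\sqrt n\,\mathbb P_n[G^*Q_n\iota]+o_p(1).$$

Now apply (A.15). The limit $\tilde I^{-1}\tilde l$ is the efficient influence function (van der Vaart, 1998, Section 25.4). ∎

### A.4 Proof for Proposition 3.4

(1) The proofs above use C4 and C5 only through Lemma A.3, which gives the first assertion. In view of (A.14), it remains to compare zeros of $\Psi$ with identifiability.

Any deterministic model that generates $P$ gives a zero of $\Psi$. Conversely, a zero gives (A.4), in which

$$F_t(\phi)=\int_0^t\lambda^b(s)u_s^b(e^{b^\top z}\phi)\,ds,\qquad\lambda^b(s)=\lambda_0(s)\pi_s(e^{(b_0-b)^\top z}).$$

Pull $u_t^b$ back by the flow $g_t^a$ of $q(\cdot\mid a)$. The resulting measures $\mu_t$ satisfy $\partial_t\mu_t=-\lambda^b(t)e^{b^\top g_t^a(x)}\mu_t$. This equation has a unique solution from $\mu_0$, by Gronwall's inequality on compact sets. Thus the deterministic model $(a,b,\lambda^b,u_0^b)$ has survivor measures $u_t^b$ and generates $P$.

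(2) The identification step is the argument of ZZZ. In (A.2) we now have $\rho(0+)=1$. Hence $p_0(e^{(b_0-b)^\top z})=1$, and $b=b_0$.

By (A.6) and (A.8), the modified criterion converges uniformly to $\|\Psi(\theta)\|+|p_0(e^{(b_0-b)^\top z})-1|$. By C5(a), this limit vanishes only at $\theta_0$, so the minimizer is consistent. Injectivity of $G$ makes $\theta_0$ an isolated zero of $\Psi$, so $\|\hat\Psi\|^2$ has a consistent sequence of stationary points. The nearest stationary point is therefore consistent. The remaining proofs use only consistency and stationarity.

(3) This is the invariant measure claim of ZZZ, for which we give a direct proof. Suppose $a\ne a_0$ and $L^a-L^{a_0}$ is null. The field $\delta=q(\cdot,0\mid a)-q(\cdot,0\mid a_0)$ satisfies $p_0(\delta^\top\nabla\phi)=0$ for $\phi\in C_c^\infty$. Also $\delta(z)=Mz+o(|z|)$, where $M=M_a-M_{a_0}$.

After a change of sign if necessary, choose $c>0$ such that $M-cI$ has an eigenvalue with positive real part and none on the imaginary axis. Take the difference of Lyapunov forms on its unstable and stable subspaces. This gives a quadratic form $J$, positive somewhere, with $(Mz)^\top\nabla J\ge2cJ+|z|^2$. Hence $\delta^\top\nabla J>0$ on $\{J>C\}$ for large $C$.

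Let $f$ be smooth, bounded and nondecreasing, with $f'>0$ exactly on $(C,C+1)$. Test against $f(J(z))\chi(z/r)$, where $\chi\ge0$ is a cutoff equal to 1 near the origin, and let $r\to\infty$. The term containing $\nabla\chi$ vanishes by dominated convergence. Fatou's lemma then gives $p_0(f'(J)\,\delta^\top\nabla J)=0$, which contradicts full support. ∎
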